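# Pricing, Banking and Threshold Policies in Nonprofit Operations with Constant-Elasticity Demand

Claude

*Autonomous unpublished manuscript*

Keywords: **Capacity Allocation, Dynamic Pricing, Failure Rates, Nonprofit.**

## Abstract

A nonprofit that funds its mission by selling a service must decide, in each period, how much to spend on the mission, how much capacity to offer to paying customers, how much to bank, and what price to charge. We study this dynamic program for multiplicative demand with constant price elasticity $b>1$. De Véricourt and Lobo showed that, without banking, a threshold policy with non-increasing prices is optimal if the generalized failure rate of demand is at least $1/b$ on its whole support. We show that this bound is needed only between the $1/b$-quantile of demand and the single-period optimal stocking factor. The weaker condition holds, at every elasticity, for all distributions with increasing failure rate. It also yields a threshold policy when pricing and banking are decided jointly, provided the discounted return on banking is below one. Without banking the condition is exact: it holds if and only if a threshold policy with non-increasing prices is optimal for every horizon and every sequence of market sizes. Two examples show that an increasing generalized failure rate does not guarantee a threshold policy, and that banking can make the optimal price rise with the assets.

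# 1 Introduction

A nonprofit organization can finance service to its mission customers (M-customers) by selling to revenue customers (R-customers). Assets spent on the mission have an immediate social return. Assets spent on R-customer capacity produce an uncertain revenue, which funds later periods. The simplest rule for this trade-off is a threshold policy, which retains assets up to a fixed level and gives the excess to the mission. This paper asks when such a rule is optimal for an organization that also sets its price.

The model is due to de Véricourt and Lobo (2005, 2009). Demand at price $p$ is $cp^{-b}\Theta$, where $\Theta$ has density $f$, tail distribution $G$, and generalized failure rate $g(\theta)=\theta f(\theta)/G(\theta)$. Their main result (Theorem 2 of the 2005 version) assumes that nothing is banked and that

$$g(\theta)\ge 1/b\quad\text{on the whole support of }\Theta. \tag{1}$$

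It concludes that a threshold policy is optimal, with a price that is non-increasing in the assets.

This result has two limitations. First, (1) excludes every distribution whose support reaches zero, since it would make $-\log G(\theta)=\int_0^\theta g(r)\,dr/r$ infinite. Exponential, gamma, Weibull and lognormal demand are all ruled out. Second, banking is analyzed only at a fixed price. The authors leave both the joint problem and more general distributions open. They observe that the latter would call for propagating a property of the value function beyond concavity.

We address both limitations, keeping the constant-elasticity demand function. We require the bound in (1) only on an explicit interval, from the $1/b$-quantile of $\Theta$ to the single-period optimal stocking factor. Under this condition a threshold policy is optimal for the joint capacity, banking and pricing problem, as long as the discounted return on banking is below one (Theorem 1). In periods without banking, the price is non-increasing in the assets. The condition holds for every $b>1$ if $\Theta$ has an increasing failure rate, and also for several heavy-tailed families (Proposition 1).

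We then prove a converse for the model without banking (Theorem 2). If the condition fails, there are a horizon and a sequence of market sizes for which no optimal price rule is non-increasing. Hence, when market sizes may vary over time, the condition describes exactly the distributions for which the conclusion of de Véricourt and Lobo is guaranteed.

The additional property that we propagate is convexity of the value function in the *logarithm* of the assets. Concavity makes the organization at least as cautious as a risk-neutral seller. Convexity in the logarithm makes it no more cautious than a seller with logarithmic utility. The stocking factors chosen by these two sellers are the endpoints of our interval.

Our work is related to the literature on the newsvendor problem with pricing, from which we take the stocking factor (Petruzzi and Dada 1999) and the scaling of revenue under constant elasticity (Monahan, Petruzzi, and Zhao 2004). Wang, Jiang, and Shen (2004) obtain unimodality of the single-period problem from an increasing generalized failure rate (IGFR). We show that IGFR does not ensure a threshold policy, even with three periods and stationary data. Kocabıyıkoğlu and Popescu (2011) derive single-period structural results from the elasticity of the lost-sales rate, which equals $bg$ in our setting. Kazaz and Webster (2015) study how concavity carries over to a risk-averse seller. Here risk aversion is generated by the dynamic program, and the improvement comes from bounding it.

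Multi-period pricing with lost sales is studied by Song, Ray, and Boyaci (2009) and by Feng, Luo, and Shanthikumar (2020), in models whose state is inventory rather than cash. Our concavity proof compares a mixture of two random revenues with a single feasible one in a stochastic order, an idea developed by Feng and Shanthikumar (2018). The comparison itself is the argument behind the optimality of deductibles in insurance (Arrow 1963). Berenguer and Shen (2020) survey nonprofit operations. We know of no later weakening of (1) for this model. Our comparisons are with the 2005 version of de Véricourt and Lobo. Of the journal version we have seen only the abstract, which also confines banking to a fixed price.

Section 2 presents the model and proves that the condition is sufficient. Section 3 proves the converse, and Section 4 gives the two examples. Section 5 lists open questions, and Section 6 concludes.

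# 2 Resource Allocation with Pricing and Banking

## 2.1 The Model

There are $T$ periods, and the social discount factor is $\alpha\in(0,1)$. In period $t<T$ the organization holds assets $a\ge0$. It chooses an R-customer capacity $y\ge0$, a banked amount $s\ge0$ with $y+s\le a$, and a price $p>0$. The remainder $a-y-s$ goes to M-customers and is the social return of the period. The next period starts with assets

$$a_{t+1}=p\,(y\wedge c_tp^{-b_t}\Theta_t)+\beta_ts+\Delta_t .$$

Here $c_t>0$ is the market size, $b_t>1$ is the elasticity, and $\beta_t\ge0$ is the return on banking, with $\alpha\beta_t<1$. The demand factors $\Theta_t>0$ and the grants $\Delta_t\ge0$ are all independent and have finite means. We do not require densities. The maximum social impact-to-go satisfies $v_T(a)=a$ and

$$v_t(a)=\sup_{y,s\ge0,\ y+s\le a,\ p>0}\ \big\{a-y-s+\alpha E\,v_{t+1}(a_{t+1})\big\}. \tag{2}$$

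The pricing model of de Véricourt and Lobo has stationary data and $\beta=\Delta=0$.

A policy is of *threshold type* if each period has a level $\hat a_t$ such that $y+s=a\wedge\hat a_t$, and the decision $(y,s,p)$ is the same for all $a\ge\hat a_t$.

We now fix a period and drop its index. Let $F$ be the distribution function of $\Theta$, and set

$$G=1-F,\qquad m=1-\frac1b,\qquad S(z)=E(\Theta\wedge z),\qquad X_z=z^{-m}(\Theta\wedge z).$$

For $y>0$ we use the stocking factor $z=yp^b/c$, together with $x=c^{1/b}y^m$ and $w=cp^{1-b}$. Then $z^m=x/w$, and the revenue is

$$p\,(y\wedge cp^{-b}\Theta)=xX_z=w(\Theta\wedge z). \tag{3}$$

At a given capacity, choosing $p$ is equivalent to choosing $z$, or $w$. A larger $w$ means a lower price.

The function $K(z)=EX_z=z^{-m}S(z)$ is continuous and tends to zero as $z\to0$ and as $z\to\infty$. Let $K^*$ be its maximum, and define

$$\underline z=\sup\{\theta:G(\theta)\ge m\},\qquad \bar z=\min\{z:K(z)=K^*\}.$$

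Thus $\underline z>0$ is the upper $1/b$-quantile of $\Theta$, and $\bar z$ is the smallest stocking factor that maximizes expected revenue. Almost everywhere on $(0,\underline z)$,

$$z^{m+1}K'(z)=z\,(G(z)-m)+m\,(z-S(z))>0,$$

because both terms are non-negative and they vanish together at one point at most. Hence $\underline z\le\bar z$. Our condition is

$$\theta^{1/b}G(\theta)\ \text{ is non-increasing on }[\underline z,\bar z). \tag{4}$$

If $\Theta$ has a density, (4) says that $g\ge1/b$ almost everywhere on this interval, so (1) implies (4).

Finally, let $\sigma(\zeta)=S(\zeta^{1/m})$. Its right derivative at $\zeta=\theta^m$ is $\theta^{1/b}G(\theta)/m$. Therefore (4) is equivalent to

$$\sigma\ \text{ is concave on }[\underline z^{\,m},\bar z^{\,m}]. \tag{5}$$

## 2.2 Optimal capacity, banking and pricing strategy

Let $\mathcal V$ be the set of continuous, non-decreasing, concave functions $v:[0,\infty)\to[0,\infty)$ for which $\xi\mapsto v(e^\xi)$ is convex. If $v\in\mathcal V$ and $B\ge0$, then $v(B+\cdot)\in\mathcal V$, because $\log(B+e^\xi)$ is convex in $\xi$.

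Our first result locates the optimal stocking factor. It does not use (4).

**Lemma 1** *For $v\in\mathcal V$ and $x>0$, the function $z\mapsto Ev(xX_z)$ attains its maximum over $(0,\infty)$ at a point of $[\underline z,\bar z]$.*

**Proof.** The function is continuous, so it suffices to compare each $z$ outside the interval with the nearer endpoint.

Let $z>\bar z$. Then $xX_z\le x\bar z^{-m}\Theta$ and $E(xX_z)\le xK^*=x\bar z^{-m}S(\bar z)$. Lemma 7 in the Appendix gives $Ev(xX_z)\le Ev(xX_{\bar z})$.

Let $z<\underline z$. The variable

$$Q=\log X_{\underline z}-\log X_z=\int_z^{\underline z}\big(\mathbf 1\{\Theta>\theta\}-m\big)\frac{d\theta}{\theta}$$

is a bounded non-decreasing function of $\Theta$. Its mean is non-negative, since $G\ge m$ below $\underline z$. Let $\Phi$ be the right derivative of $\xi\mapsto v(e^\xi)$ at $\log(xX_z)$. It is a bounded, non-negative, non-decreasing function of $\Theta$. Two non-decreasing functions of the same variable have non-negative covariance. By convexity,

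$$Ev(xX_{\underline z})-Ev(xX_z)\ge E(\Phi Q)\ge E\Phi\cdot EQ\ge0.\qquad\blacksquare$$

For $v\in\mathcal V$ and $x,B\ge0$, define

$$h^v(x,B)=\max_{\underline z\le z\le\bar z}Ev(B+xX_z).$$

This function is continuous and non-decreasing in both variables. By Lemma 1 applied to $v(B+\cdot)$, it is also the maximum over all $z>0$.

**Lemma 2** *If (4) holds and $v\in\mathcal V$, then $h^v$ is jointly concave.*

**Proof.** By continuity it is enough to consider points $(x_i,B_i)$ with $x_i>0$, for $i=1,2$. Let $z_i\in[\underline z,\bar z]$ be maximizers, and put $w_i=x_iz_i^{-m}$. Given weights $\lambda_i\ge0$ with sum one, let $x$, $w$ and $B$ be the weighted averages of the $x_i$, $w_i$ and $B_i$. Define $z$ by

$$z^m=\frac xw=\sum_i\frac{\lambda_iw_i}{w}\,z_i^m .$$

The averaged revenue $Y=\sum_i\lambda_iw_i(\Theta\wedge z_i)$ satisfies $Y\le w\Theta$. By (5),

$$EY=w\sum_i\frac{\lambda_iw_i}{w}\,\sigma(z_i^m)\le w\,\sigma(z^m)=wS(z).$$

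Concavity of $v$, Lemma 7 and (3) now give

$$\sum_i\lambda_ih^v(x_i,B_i)\le Ev(B+Y)\le Ev\big(B+w(\Theta\wedge z)\big)\le h^v(x,B).\qquad\blacksquare$$

For $x>0$, let $w^v(x,B)$ be the largest value of $xz^{-m}$ among the maximizers $z\in[\underline z,\bar z]$. The next proof is an increasing-differences argument in the manner of Topkis (1978).

**Lemma 3** *If (4) holds and $v\in\mathcal V$, then $w^v(x,B)$ is non-decreasing in $x$.*

**Proof.** Write $v'$ for the right derivative. With $z=(x/w)^{1/m}$, the objective is

$$U(x,w)=v(B)+\int_0^z w\,v'(B+w\theta)\,G(\theta)\,d\theta .$$

Suppose that $x_1<x_2$ and $w_1>w_2$, where $w_i=w^v(x_i,B)$. On the rectangle $[x_1,x_2]\times[w_2,w_1]$, the ratio $x/w$ lies between $x_1/w_1$ and $x_2/w_2$. Hence $z\in[\underline z,\bar z]$ throughout the rectangle. For $w\in[w_2,w_1]$, a change of variable gives

$$U(x_2,w)-U(x_1,w)=\frac1m\int_{x_1}^{x_2}v'(B+wz)\,z^{1/b}G(z)\,dx .$$

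At fixed $x$, both $z$ and $wz=x^{1/m}w^{1-1/m}$ decrease with $w$. By concavity of $v$ and (4), the integrand is non-decreasing in $w$. Therefore

$$U(x_2,w_1)-U(x_2,w_2)\ge U(x_1,w_1)-U(x_1,w_2)\ge0 .$$

So $w_1$ is also optimal at $x_2$, which contradicts the choice of $w_2$ as the largest maximizer. ■

We can now carry the class $\mathcal V$ through the optimality equation.

**Lemma 4** *Assume that (4) holds in period $t$, that $v_{t+1}\in\mathcal V$, and that $v_{t+1}(a)-a$ is bounded. Then $v_t\in\mathcal V$, the difference $v_t(a)-a$ is bounded, and the supremum in (2) is attained by a threshold rule with $0<\hat a_t<\infty$.*

**Proof.** Let $v(a)=Ev_{t+1}(a+\Delta)$. Then $v\in\mathcal V$, and $v(a)-a$ is bounded, say by $M$. Being concave and bounded, $v(a)-a$ is non-decreasing. By (3) and Lemma 1,

$$v_t(a)=a+\max_{y,s\ge0,\ y+s\le a}J(y,s),\qquad J(y,s)=\alpha h^v(c^{1/b}y^m,\beta s)-y-s. \tag{6}$$

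The function $J$ is continuous. It is concave by Lemma 2, since $h^v$ is non-decreasing and $y^m$ is concave. Moreover,

$$J(y,s)\le\alpha M+\alpha c^{1/b}K^*y^m-y-(1-\alpha\beta)s,$$

so $J$ has a maximizer $(\hat y,\hat s)$ on the whole quadrant. We have $\hat y>0$, because $J(y,s)-J(0,s)\ge\alpha c^{1/b}K^*y^m-y>0$ for small $y>0$. Put $\hat a_t=\hat y+\hat s$.

If $a\ge\hat a_t$, then $(\hat y,\hat s)$ is optimal in (6). If $a<\hat a_t$, move any maximizer in (6) along the segment toward $(\hat y,\hat s)$ until $y+s=a$. By concavity this does not lower $J$. Among the maximizers on that line we select the one with the largest $y$. For $y>0$ we charge

$$p_t(y,s)=\left(\frac{c}{w^v(c^{1/b}y^m,\beta s)}\right)^{1/(b-1)}, \tag{7}$$

and for $y=0$ the price is immaterial. This is a measurable threshold rule attaining the supremum.

It also follows from (6) that $v_t(a)-a$ is non-negative, bounded, continuous, non-decreasing and concave. For the remaining property, write $y=\lambda e^\xi$ and $s=\mu e^\xi$. Then

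$$v_t(e^\xi)=\sup_{\substack{\lambda,\mu\ge0,\ \lambda+\mu\le1\\ z>0}}\Big\{(1-\lambda-\mu)e^\xi+\alpha Ev\big(\beta\mu e^\xi+c^{1/b}\lambda^mX_z\,e^{m\xi}\big)\Big\}.$$

The argument of $v$ is either identically zero or has a logarithm that is convex in $\xi$. Since $v\circ\exp$ is convex and non-decreasing, each expression in braces is convex in $\xi$. The index set does not depend on $\xi$, so the supremum is convex. ■

Our first main result follows.

**Theorem 1** *In the model of Section 2.1, suppose that (4) holds in every period. Then every $v_t$ belongs to $\mathcal V$, and there is an optimal policy of threshold type with the following properties.*

- *Whenever $y>0$, the stocking factor lies in $[\underline z_t,\bar z_t]$. In particular, demand exceeds capacity with probability at most $1-1/b_t$.*
- *The price is a function of $(y,s)$ that is non-increasing in $y$ for fixed $s$.*
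- *In every period with $\beta_t=0$, the price is non-increasing in the current assets.*

**Proof.** The function $v_T(a)=a$ belongs to $\mathcal V$, so Lemma 4 applies by backward induction. The first property follows from the definition of $w^v$ and from $G(\underline z)\le m$. The second follows from (7) and Lemma 3. If $\beta_t=0$, then $J(y,s)=J(y,0)-s$. Hence $s=0$ and $y=a\wedge\hat a_t$, and the third property follows from the second. ■

**Corollary 1** *If the data are stationary and (4) holds, the infinite-horizon problem has an optimal stationary threshold policy with the properties in Theorem 1.*

**Proof.** The functions $v\in\mathcal V$ with $v(a)-a$ bounded form a complete space under the uniform distance. By Lemma 4 the operator in (2) maps this space into itself, and it is a contraction of modulus $\alpha$. Let $v^*$ be its fixed point. Iterating (2) shows that every policy satisfies

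$$v^*(a_1)\ge E\sum_{t=1}^n\alpha^{t-1}(a_t-y_t-s_t)+\alpha^nEv^*(a_{n+1}).$$

Since $v^*\ge0$, no policy earns more than $v^*(a_1)$. Equality holds in the display for the threshold rule that Lemma 4 associates with $v^*$. Under that rule $Ea_{n+1}\le c^{1/b}K^*\hat a^m+\beta\hat a+E\Delta$, so the last term tends to zero. The rule is therefore optimal, and its properties follow as in Theorem 1. ■

## 2.3 Distributions that satisfy the condition

In many cases (4) can be checked without computing $\underline z$ or $\bar z$.

**Proposition 1** *Suppose that $\Theta$ has a density and that $g\ge F$ almost everywhere on $\{0<F<1\}$. Then (4) holds for every $b>1$. This covers*

- *all distributions with non-decreasing failure rate $f/G$, including the exponential, uniform and truncated normal distributions, and gamma and Weibull distributions with shape at least one;*
- *log-logistic and Lomax distributions with finite mean;*
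- *lognormal distributions for which $\log\Theta$ has standard deviation at most $\sqrt{8/\pi}\approx1.596$.*

**Proof.** For $\theta\ge\underline z$ we have $F(\theta)\ge1/b$, which proves the first claim.

If $f/G$ is non-decreasing, then $g(\theta)\ge\int_0^\theta f/G=-\log G(\theta)\ge F(\theta)$.

A log-logistic distribution with shape $k>1$ has $g=kF$. A Lomax distribution with unit scale has $G=r^k$, where $r=1/(1+\theta)$ and $k>1$. Then $g=k(1-r)\ge1-r^k=F$.

In the lognormal case, let $\nu$ be the standard deviation of $\log\Theta$ and $u$ the standardized value of $\log\theta$. A square contains its inscribed disc, so independent standard normal variables $Z_1,Z_2$ satisfy

$$(2F-1)^2=P(|Z_1|\le|u|,\ |Z_2|\le|u|)\ge1-e^{-u^2/2}.$$

Thus $FG\le e^{-u^2/2}/4$, and $g/F=e^{-u^2/2}/(\nu\sqrt{2\pi}\,FG)\ge\sqrt{8/\pi}\,/\nu$. ■

# 3 Necessity of the Condition

In this section there is no banking and there are no grants. We fix $F$, $b$ and $\alpha$. An *instance* consists of a horizon $T$ and market sizes $c_1,\dots,c_{T-1}$. We call an instance *monotone* if, in period 1, a maximizer of (2) can be chosen at each $a>0$ so that the price is non-increasing in $a$.

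We first show that suitable market sizes make $v_2$ approximate the function

$$\ell_\varepsilon(a)=\max_{0\le y\le a}\Big\{a-y+\frac{y^\varepsilon}{\varepsilon}\Big\}=\begin{cases}a^\varepsilon/\varepsilon,&a\le1,\\ a-1+1/\varepsilon,&a\ge1,\end{cases}$$

for arbitrarily small $\varepsilon\in(0,1)$. This function belongs to $\mathcal V$, since $a\ell_\varepsilon'(a)=\max(a^\varepsilon,a)$ is increasing.

**Lemma 5** *Let $T\ge4$ and $\varepsilon=m^{T-2}$. Suppose that every instance with horizon $T$ is monotone. Then there is a non-decreasing function $w:(0,\infty)\to(0,\infty)$ such that, for each $x>0$, the point $z(x)=(x/w(x))^{1/m}$ maximizes $E\ell_\varepsilon(xX_z)$ over $z>0$.*

**Proof.** Put $\varepsilon_t=m^{T-t}$ and $N_t=\sup_zEX_z^{\varepsilon_t}$, which is finite by Jensen's inequality. For $\eta,C>0$, take $c_1=1/\eta$, $c_2=\eta$ and $c_{T-1}=C^b$. Set all other market sizes equal to one.

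For $3\le t\le T-1$ there are positive constants $A_t$ and $M_t$, independent of $\eta$ and $C$, such that

$$0\le v_t(a)-A_tCa^{\varepsilon_t}\le M_t(a+a^{\varepsilon_t}). \tag{8}$$

For $t=T-1$, take $A_t=\alpha K^*$ and $M_t=1$. If (8) holds at $t+1$, then

$$0\le\sup_zEv_{t+1}(xX_z)-A_{t+1}CN_{t+1}x^{\varepsilon_{t+1}}\le M_{t+1}\big(K^*x+N_{t+1}x^{\varepsilon_{t+1}}\big). \tag{9}$$

Substitute $x=y^m$ and put $A_t=\alpha A_{t+1}N_{t+1}$. The choice $y=a$ in (2) gives the lower bound in (8). The inequalities $y\le a$ and $a^m\le a+a^{\varepsilon_t}$ give the upper bound.

In period 2, apply (9) with $x=\eta^{1/b}y^m$. Choose $C=C(\eta)$ so that $\alpha A_3CN_3\eta^{\varepsilon_3/b}=1/\varepsilon$. We obtain

$$\ell_\varepsilon(a)\le v_2(a)\le\ell_\varepsilon(a)+\delta_\eta(1+a),\qquad\text{where }\delta_\eta\to0\text{ as }\eta\to0. \tag{10}$$

Now fix $x>0$. In period 1, consider the asset level $a$ defined by $\eta^{-1/b}a^m=x$. It increases with $x$ and tends to zero with $\eta$. Write the decision of the monotone rule at this level in the variables of (3), as $x_\eta\le x$, $z_\eta$ and $w_\eta(x)$. The function $w_\eta$ is non-decreasing.

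Let $L(x)=\max_zE\ell_\varepsilon(xX_z)$. Optimality, (10) and $a\to0$ imply that

$$E\ell_\varepsilon(x_\eta X_{z_\eta})\to L(x).$$

Since $L$ is strictly increasing, $x_\eta\to x$. By Jensen's inequality the left side is at most $\ell_\varepsilon(xK(z_\eta))$. Hence, for small $\eta$, the $z_\eta$ stay in a compact subset of $(0,\infty)$. Each of their limit points maximizes $E\ell_\varepsilon(xX_z)$.

By Helly's selection theorem, the non-decreasing functions $w_\eta$ converge pointwise in $[0,\infty]$ along some sequence $\eta\to0$. Since $w_\eta(x)=x_\eta z_\eta^{-m}$, the limit is finite and positive and has the required property. ■

Next we show that such a function forces the stocking factor through nearly all of $[\underline z,\bar z]$. The first-order condition then gives (4).

**Lemma 6** *If the conclusion of Lemma 5 holds for arbitrarily small $\varepsilon$, then (4) holds.*

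**Proof.** We may assume $\underline z<\bar z$. Fix $z_*\in(\underline z,\bar z)$, so that $G(z_*)<m$. Since $\Theta>0$, we can take $\varepsilon$ so small that

$$G(z_*)<m\,E\Big[\big((\Theta\wedge\bar z)/\bar z\big)^\varepsilon\Big]. \tag{11}$$

Write $\ell=\ell_\varepsilon$ and $D(a)=\ell(a)-a$. The function $D$ is concave, strictly increasing on $[0,1]$, and constant on $[1,\infty)$. The revenue $xX_z$ never exceeds $xz^{1/b}=wz$.

*Step 1. If $z(x)\in(z_*,\bar z]$, then $w(x)z(x)>1$.* Otherwise the objective equals $x^\varepsilon EX_z^\varepsilon/\varepsilon$ for all $z\le z(x)$. Almost everywhere,

$$\frac{d}{dz}EX_z^\varepsilon=\varepsilon z^{\varepsilon/b-1}\Big(G(z)-m\,E\big[((\Theta\wedge z)/z)^\varepsilon\big]\Big).$$

Both $G(z)$ and $(\Theta\wedge z)/z$ are non-increasing in $z$, so (11) makes this derivative negative on $[z_*,\bar z]$. Then $z_*$ is strictly better than $z(x)$, a contradiction.

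*Step 2. At $x_0=\bar z^{-1/b}$ we have $z(x_0)\le z_*$.* The event $\{\Theta\le\bar z\}$ has probability at least $1/b$. On this event, every $z>\bar z$ gives $x_0X_z<x_0X_{\bar z}\le1$. By the strict part of Lemma 7, applied as in Lemma 1, such a $z$ is not optimal. Thus $z(x_0)\le\bar z$ and $w(x_0)z(x_0)\le1$. Step 1 gives the claim.

*Step 3. Every $\theta\in(z_*,\bar z)$ is attained.* Since $a\le\ell(a)\le a+1/\varepsilon$, we have $K(z(x))\ge K^*-1/(\varepsilon x)$. As $\bar z$ is the smallest maximizer of $K$, it follows that $\liminf_{x\to\infty}z(x)\ge\bar z$. Hence

$$x_\theta=\inf\{x\ge x_0:z(x)\ge\theta\}$$

is finite. It is non-decreasing in $\theta$.

The ratio $z(x)^m/x=1/w(x)$ is non-increasing. Taking points $x\ge x_\theta$ that tend to $x_\theta$ and satisfy $z(x)\ge\theta$, we get $z(x_\theta)\ge\theta$. In particular $x_\theta>x_0$, by Step 2. Letting $x\uparrow x_\theta$, we get $z(x_\theta)\le\theta$. Therefore $z(x_\theta)=\theta$, and $w(x_\theta)$ is non-decreasing in $\theta$.

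*Step 4. The first-order condition.* By Step 1, $wz>1$ when $x=x_\theta$ and $w$ is near $w(x_\theta)$. For these $w$ we have $D(w(\Theta\wedge z))=D(w\Theta)$. The objective therefore equals

$$x\,\rho(w/x)+\Lambda(w),\qquad\text{where }\rho(\omega)=\omega\,\sigma(1/\omega),\quad\Lambda(w)=ED(w\Theta).$$

The function $\Lambda$ is concave. It is differentiable by dominated convergence, since $0\le aD'(a)\le1$. If $G$ is continuous at $\theta$, then $\rho$ is differentiable at $\theta^{-m}$, and optimality gives

$$\rho'(\theta^{-m})=-\Lambda'(w(x_\theta)).$$

The right side is non-decreasing in $\theta$. So $\rho'$ is non-increasing on $(\bar z^{-m},z_*^{-m})$, outside a countable set. Since $\rho$ is locally Lipschitz, it is concave on this interval. The perspective of a concave function is concave, so $\sigma(\zeta)=\zeta\rho(1/\zeta)$ is concave on $(z_*^m,\bar z^m)$. Letting $z_*\downarrow\underline z$ and using continuity, we obtain (5). ■

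We can now state the characterization.

**Theorem 2** *Fix $b>1$, $\alpha\in(0,1)$, and any distribution on $(0,\infty)$ with finite mean. In the model without banking or grants, the following are equivalent.*

1. *Condition (4) holds.*
2. *For every horizon and every sequence of market sizes, some optimal policy is of threshold type and has prices that are non-increasing in the assets.*
3. *For every horizon and every sequence of market sizes, some optimal policy has a first-period price that is non-increasing in the assets.*

**Proof.** Theorem 1 shows that the first statement implies the second, which clearly implies the third. Since $m^{T-2}\to0$ as $T\to\infty$, Lemmas 5 and 6 show that the third implies the first. ■

De Véricourt and Lobo (2005) report a numerically computed non-monotone price for $b=2$ and equal masses at $0.1$ and $2$. For that distribution $\underline z=\bar z=2$, so in the exact model the decreasing price $\sqrt{2c/y}$ is optimal. Their example is, however, a boundary case. With slightly more mass at $0.1$, the interval becomes $[0.1,2]$ and (4) fails. Theorem 2 then supplies instances with no monotone optimal price.

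# 4 Examples

## 4.1 An increasing generalized failure rate is not enough

Theorem 2 concerns the threshold and the price together, and it uses market sizes that vary over time. The next example shows that the threshold property itself can fail with stationary data. For $b=2$, it also shows that the constant $1/b$ cannot be lowered, even among IGFR distributions.

**Proposition 2** *Let $b=2$, $T=3$ and $\alpha=2/3$, with no banking or grants. For every sufficiently small $\delta>0$, there is a stationary instance in which $g$ is non-decreasing, $g\ge1/2-\delta$ on the support, and no threshold policy is optimal.*

**Proof.** Let $\delta<1/4$ and $\theta_\delta=(3/2)^{1/\delta}$. Let $\Theta$ have support $[1,\infty)$, with $g=1/2-\delta$ on $[1,\theta_\delta)$ and $g=1/\delta$ afterwards. For $1\le z\le\theta_\delta$,

$$K(z)=\frac{z^\delta-(1/2-\delta)z^{-1/2}}{1/2+\delta},$$

which is increasing. For $z>\theta_\delta$, integrating the tail gives $K(z)\le K(\theta_\delta)+2\delta$. Hence $K^*\to3$ as $\delta\to0$.

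Choose $\sqrt c=3/K^*$. Then $v_2=\ell_{1/2}$, which we denote by $\ell$. As before put $D(a)=\ell(a)-a$, so that $0\le D\le1$. With $\tau=\sqrt y$, the first-period problem is to maximize, subject to $\tau^2\le a$,

$$J_\delta(\tau)=\tfrac23\max_{z\ge1}E\ell(\sqrt c\,\tau X_z)-\tau^2 .$$

The restriction to $z\ge1$ is justified by Lemma 1. Since $\ell(a)\ge a$, we have $J_\delta(1)\ge1$.

Consider the limiting tail $G(\theta)=\theta^{-1/2}$ on $[1,\infty)$, with expectation $E_0$. Let $0<\tau\le1$, $z\ge1$ and $w=\tau/\sqrt z$. Then $E_0(\tau X_z)=2\tau-w$, and

$$E_0D(\tau X_z)\le E_0D(w\Theta)=D(w)+\int_w^1(a^{-1/2}-1)\sqrt{w/a}\,da=w+\sqrt w\log\frac1w,$$

with equality if $wz\ge1$. It follows that

$$E_0\,\ell(\tau X_z)\le2\tau+2/e. \tag{12}$$

Equality holds for $\tau=2/3$ and $w=e^{-2}$.

For fixed $Z$, the expectation in $J_\delta$ converges to the left side of (12), uniformly in $\tau\le1$ and $z\in[1,Z]$. For $z>Z$ and small $\delta$, it is at most $3\tau+ED(2\Theta/\sqrt Z)$. The last term tends to zero as $Z\to\infty$, uniformly in $\delta$, because $G(\theta)\le\theta^{-1/4}$. Finally, $3\tau\le2\tau+2/e$ when $\tau\le2/e$. Thus, as $\delta\to0$,

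$$J_\delta(\tau)\le j(\tau)+o(1)\ \text{ uniformly on }[0,2/e],\qquad j(\tau)=\frac{4\tau}{3}+\frac4{3e}-\tau^2,$$

and $J_\delta(2/3)\to j(2/3)$.

The maximum of $j$ is $j(2/3)=0.934\ldots<1$, and $j(2/e)=0.930\ldots$. So for small $\delta$, every global maximizer of $J_\delta$ exceeds $2/e$, while $J_\delta(2/3)>J_\delta(2/e)$ and $2/3<2/e$. An optimal threshold would have to be a global maximizer below which $J_\delta$ is non-decreasing. No such point exists. ■

## 4.2 Banking can make the price increase

The last property in Theorem 1 assumes $\beta_t=0$. This restriction cannot be removed, even under the stronger condition (1).

**Proposition 3** *Let $b=2$, $T=3$, and $G(\theta)=\theta^{-2}$ for $\theta\ge1$. Let $c_1=1$, $\beta_1=1$ and $\beta_2=0$, with no grants. There are asset levels $a'<a''$ such that, for all large $c_2$, every optimal first-period price at $a''$ exceeds every optimal first-period price at $a'$.*

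**Proof.** With $C=\alpha K^*\sqrt{c_2}$, we have $C\sqrt a\le v_2(a)\le C\sqrt a+a$. At fixed $a$, the first-period objective divided by $\alpha C$ therefore converges uniformly, as $c_2\to\infty$, to

$$E\sqrt{s+\sqrt y\,X_z}. \tag{13}$$

The supremum of (13) exceeds $\sqrt a$, as $z=1$, small $y$ and $s=a-y$ show. Its upper limit is at most $\sqrt a$ when $y\to0$, $z\to0$ or $z\to\infty$. Optimal decisions thus stay in a compact set with $y>0$, and accumulate only at maximizers of (13). These maximizers satisfy $y+s=a$. It suffices to compare their prices $p=\sqrt{z/y}$ at two asset levels.

*Large assets.* By concavity,

$$2\sqrt a\,\Big(E\sqrt{a-y+\sqrt y\,X_z}-\sqrt a\Big)\le K(z)\sqrt y-y,$$

and for fixed $(y,z)$ the left side tends to the right side as $a\to\infty$. The maximizers of (13) therefore asymptotically maximize the right side. Here $K(z)=z^{-1/2}(2-1/z)$ for $z\ge1$, so they converge to $z=3/2$ and $\sqrt y=K^*/2$. Their prices converge to $9/4$. Choose $a''>1$ at which all these prices exceed $2.245$.

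*Small assets.* For $z\ge1$,

$$E(\Theta\wedge z)^{1/2}=\frac{4-z^{-3/2}}{3},\qquad E(\Theta\wedge z)^{-1/2}=\frac{4+z^{-5/2}}{5}.$$

When $s=0$, the unique maximizer of (13) in $z$ is therefore $z_0=(7/4)^{2/3}<1.455$. Put $p_0=2.24$ and $a'=z_0/p_0^2<1$.

By Lemma 2 with $v(a)=\sqrt a$, the function $s\mapsto h^v(\sqrt{a'-s},s)$ is concave. It is a maximum over a compact set of functions whose $s$-derivatives are jointly continuous near $s=0$, and the maximizer at $s=0$ is unique. By Danskin (1966), its right derivative at zero is the partial derivative at $z_0$:

$$\frac{\sqrt{p_0}}2\Big(E(\Theta\wedge z_0)^{-1/2}-\frac{p_0}{2z_0}E(\Theta\wedge z_0)^{1/2}\Big)=\frac{2\sqrt{p_0}}{7z_0}\Big(\frac{7z_0+1}{5}-p_0\Big)<0 .$$

Hence the unique maximizer of (13) at $a'$ has $s=0$, $z=z_0$ and price $2.24$. ■

# 5 Extensions and Future Research

Three questions remain open. First, we have not characterized the distributions that guarantee a threshold policy when no monotonicity of the price is required. Theorem 1 gives a sufficient condition, and Proposition 2 shows that IGFR is not one.

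Second, the proof of necessity uses market sizes that differ greatly between periods. With stationary data, a condition weaker than (4) may suffice.

Third, constant elasticity enters through the factorization (3), which is what preserves convexity in the logarithm of the assets. Our proof does not cover linear or exponential price response.

# 6 Conclusion

With constant-elasticity demand, the organization's optimal stocking factor in Theorem 1 lies between those of a logarithmic and a risk-neutral seller. A bound on the generalized failure rate over that interval is enough for a threshold policy, with or without banking, provided the discounted return on banking is below one. All demand distributions with increasing failure rate qualify. Without banking, the same bound is necessary and sufficient to guarantee a threshold policy with non-increasing prices for all horizons and market sizes.

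# A Appendix

The following is a form of Arrow's (1963) comparison for deductibles.

**Lemma 7** *Let $v$ be continuous, concave and non-decreasing on $[0,\infty)$, and let $w,z>0$. Put $R=w(\Theta\wedge z)$. If $0\le Y\le w\Theta$ and $EY\le ER$, then $Ev(Y)\le Ev(R)$. The inequality is strict if $v$ is strictly concave on $[0,wz]$ and $P(Y<R)>0$.*

**Proof.** Let $\lambda\ge0$ be a supergradient of $v$ at $wz$, and put $u(a)=v(a)-\lambda a$. Then $u$ is non-decreasing on $[0,wz]$ and is maximized at $wz$. If $\Theta\le z$, then $Y\le R\le wz$. If $\Theta>z$, then $R=wz$. In both cases $u(Y)\le u(R)$, so

$$Ev(R)-Ev(Y)\ge\lambda(ER-EY)\ge0 .$$

Under the additional assumptions, $u$ is strictly increasing on $[0,wz]$. Then $u(Y)<u(R)$ with positive probability. ■
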